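\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{center}
{\large\bf Divergence of sample quantiles without independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sample quantiles of independent observations diverge almost surely at any level where the left and right quantiles of the distribution differ. We prove the same for every stationary ergodic random field on $\Z^d$ sampled over growing Euclidean balls. No mixing condition is needed. For centred cubes the statement is false when $d\ge2$. The result comes from a general fact about Wiener's ergodic theorem: almost surely, the ball averages of an integrable function either equal the mean at every radius or cross it infinitely often. In particular, for every stationary ergodic point process of finite positive intensity, the number of points in a growing ball is infinitely often above, and infinitely often below, its expectation.
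\end{abstract}

\section{Introduction}

At a level $p\in(0,1)$, a distribution function $F$ has the two quantiles
\[
lq_F(p)=\inf\{x: F(x)\ge p\},\qquad rq_F(p)=\inf\{x: F(x)>p\}.
\]
Following Hosseini \cite{hosseini}, we call them the left and the right quantile. We say that $F$ has a \emph{gap} at $p$ if they differ. For an i.i.d.\ sample, it is proved in \cite{hosseini} that both sample quantiles converge if there is no gap. At a gap both diverge almost surely, with lower limit $lq_F(p)$ and upper limit $rq_F(p)$. This oscillation goes back to Feldman and Tucker \cite{ft}. The convergence half needs only a law of large numbers, so it holds for all stationary ergodic data. The proof of the divergence half uses the normal approximation and independent blocks. We ask whether divergence also follows from stationarity and ergodicity alone, in particular for spatial data.

The side of the gap on which the sample quantiles fall is decided by the sign of the sum of the variables $1\{X_i\le lq_F(p)\}-p$. For a sequence observed at times $1,\dots,n$, such signs are understood. Hal\'asz \cite{halasz} proved that centred ergodic sums $S_n$ cannot be eventually positive or eventually negative; see also Atkinson \cite{atkinson}. Mondal, Rosenblatt and Wierdl \cite{mrw} showed that strict sign changes fail exactly for coboundaries whose transfer function attains its essential supremum or infimum with positive probability. They also asked which other averages fluctuate around their limit, and proved fluctuation for generic functions in several cases. The results on $S_n$ rest on the identity $S_{n+m}=S_n+S_m\circ T^n$. This identity has no counterpart for balls, because the difference of two concentric balls is not a ball.

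In higher dimensions, sign changes are classical for particular configurations, as in Hardy's theorem on the circle problem \cite{hardy}. Beck's discrepancy bounds \cite{beck} apply to arbitrary configurations, but they concern the size of the error and allow the ball to move. We know of no earlier sign change theorem for balls with a fixed centre that covers all ergodic fields.

Section \ref{sec:limit} gives one. Theorem \ref{thm:sign} states that the mass which a centred stationary random signed measure gives to a growing ball either vanishes identically or takes both strict signs at arbitrarily large radii. Only a first moment is assumed. It yields Theorem \ref{thm:quantile}, the convergence/divergence dichotomy for every stationary ergodic field in every dimension. The coboundary exceptions of \cite{mrw} do not arise here, even when $d=1$. The shape of the window matters: a checkerboard of signs has constant sample medians over centred cubes.

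For the proof we extend the field to a harmonic function $u$ on a half-space. If the ball sums about a site eventually keep one sign, then above that site $u$ tends to zero regularly, changing by at most a bounded factor when the height doubles. We show that this cannot happen on a set of sites of positive density. It would force $u+a$, or $-u+a$, to be positive on all but very few scales, even for tiny $a>0$, and that contradicts the superharmonicity of the logarithm. The difficulty is that the ergodic theorem has no rate, so the holes in the set of sites may shrink arbitrarily slowly relative to the scale.

Several ingredients are classical. Passing from a one-signed error term to an integral transform is Landau's device from number theory. Propagation of smallness by polynomial approximation is standard; see \cite{vessella}, and \cite{blms} for a discrete Remez inequality used in this way. Our count of holes and our use of Green's formula are modelled on the Marcinkiewicz integral and on the proof of the area theorem \cite[Chapters I and VII]{stein}.

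\section{Limit theory}\label{sec:limit}

We write $|x|$ for the Euclidean norm, $\|x\|$ for the maximum norm, and $B_r=\{x\in\R^d:|x|\le r\}$. The radius $r$ always ranges over the nonnegative real numbers.

\begin{definition}
A random object is \emph{stationary} if its law is invariant under translations by $\Z^d$. It is \emph{ergodic} if, in addition, every invariant event has probability $0$ or $1$. An \emph{integrable stationary signed measure} is a difference $\xi=\xi_+-\xi_-$, where $(\xi_+,\xi_-)$ is a stationary pair of random measures on $\R^d$ with $E\,\xi_\pm([0,1)^d)<\infty$.
\end{definition}

We first record two standard results.

\begin{theorem}[Wiener's ergodic theorem]\label{thm:ergodic}
Let $(Y_z)_{z\in\Z^d}$ be stationary with $E|Y_0|<\infty$, and let $\mathcal I$ be its invariant $\sigma$-algebra. As $r\to\infty$, the averages of $Y_z$ over $B_r\cap\Z^d$ and over $[-r,r]^d\cap\Z^d$ converge almost surely to $E(Y_0\mid\mathcal I)$.
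\end{theorem}
\begin{proof}
See \cite{wiener} and \cite[Chapter 6]{krengel}.
\end{proof}

\begin{theorem}[Derivative estimates and Harnack's inequality]\label{thm:pde}
Let $h$ be harmonic on a connected open set $\Omega\subset\R^n$.
\begin{enumerate}[a)]
\item If $\Omega$ contains the open ball of radius $R$ about $w$, then every partial derivative of $h$ of order $j$ at $w$ is at most $(nj/R)^j\sup_\Omega|h|$ in absolute value.
\item If $h\ge0$ and $K\subset\Omega$ is compact, then $\max_Kh\le C\min_Kh$, where $C$ depends only on the pair $(K,\Omega)$ up to translation and dilation.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite[Theorems 2.10 and 2.5]{gt}.
\end{proof}

The next theorem answers the question of the introduction.

\begin{theorem}[Quantile dichotomy for ergodic fields]\label{thm:quantile}
Let $d\ge1$ and let $(X_z)_{z\in\Z^d}$ be a real stationary ergodic field with marginal distribution function $F$. Let $F_r$ be the empirical distribution function of $(X_z)_{z\in B_r\cap\Z^d}$, and let $0<p<1$. The following hold almost surely.
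\begin{enumerate}[a)]
\item If $lq_F(p)=rq_F(p)=q$, then $lq_{F_r}(p)\to q$ and $rq_{F_r}(p)\to q$ as $r\to\infty$.
\item If $lq_F(p)<rq_F(p)$, then $lq_{F_r}(p)$ and $rq_{F_r}(p)$ both diverge. Each has exactly two limit points, $lq_F(p)$ and $rq_F(p)$.
\item In case a), if $F$ is continuous at $q$, then there are arbitrarily large $r$ at which both sample quantiles are less than $q$, and arbitrarily large $r$ at which both exceed $q$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part a)]
By Theorem \ref{thm:ergodic}, almost surely $F_r(x)\to F(x)$ for all rational $x$. We have $F(x)<p$ for $x<lq_F(p)$, and $F(x)>p$ for $x>rq_F(p)$. Hence, with or without a gap,
\begin{equation}\label{eq:sandwich}
lq_F(p)\le\liminf_{r\to\infty}lq_{F_r}(p)\le\limsup_{r\to\infty}rq_{F_r}(p)\le rq_F(p).
\end{equation}
Since $lq_{F_r}(p)\le rq_{F_r}(p)$, this proves a).
\end{proof}

Before turning to b) and c), we show with one toss of a fair coin that b) depends on the window. Let $\varepsilon=\pm1$ with equal probabilities, so that the left median is $-1$ and the right median is $1$.

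For $d=1$, the sequence $X_i=\varepsilon(-1)^i$ is stationary and ergodic. When $\varepsilon=1$, the left median of $X_1,\dots,X_n$ is $-1$ for every $n$. Thus b) fails for the window $\{1,\dots,n\}$, although it holds for $\{-n,\dots,n\}$.

For $d\ge2$, the checkerboard $X_z=\varepsilon(-1)^{z_1+z_2}$ is stationary and ergodic, and
\[
\sum_{\|z\|\le n}X_z=\varepsilon(2n+1)^{d-2}.
\]
Both sample medians over $[-n,n]^d$ therefore equal $\varepsilon$ for every $n$, so they converge almost surely in spite of the gap.

For balls, such behaviour is excluded by the following result.

\begin{theorem}[Sign change theorem]\label{thm:sign}
Let $\xi$ be an integrable stationary signed measure on $\R^d$. Put $S(r)=\xi(B_r)$, and suppose that $S(r)=o(r^d)$ almost surely as $r\to\infty$. The following hold almost surely.
\begin{enumerate}[a)]
\item Either $S(r)=0$ for all $r\ge0$, or both $\{r:S(r)>0\}$ and $\{r:S(r)<0\}$ are unbounded.
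\item If $\int_0^\infty|S(r)|\,r\,dr=\infty$, then
\[
\liminf_{R\to\infty}\frac{\bigl|\int_0^RS(r)\,r\,dr\bigr|}{\int_0^R|S(r)|\,r\,dr}=0 .
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} Part b) says that, along a sequence of radii, the positive and negative excursions have asymptotically equal total weight. The first alternative in a) can occur for $\xi\ne0$. If $d=1$, $\varphi$ is uniform on $\{0,1,2,3\}$ and $\xi=\sum_z\sin(\pi(z+\varphi)/2)\delta_z$, then $S\equiv0$ with probability $1/2$.

\begin{proof}[Proof of Theorem \ref{thm:quantile}, parts b) and c)]
In both cases $F(lq_F(p))=p$. Let
\[
\xi=\sum_{z\in\Z^d}\bigl(1\{X_z\le lq_F(p)\}-p\bigr)\delta_z .
\]
Then $S(r)=o(r^d)$ by Theorem \ref{thm:ergodic}, and $S(0)\ne0$ because $0<p<1$. By Theorem \ref{thm:sign}, $S$ takes both strict signs at arbitrarily large radii. If $S(r)>0$, both sample quantiles are at most $lq_F(p)$. If $S(r)<0$, both exceed $lq_F(p)$.

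Each sample quantile is one of the observations. In case b), almost surely no observation lies in $(lq_F(p),rq_F(p))$, and the claim follows from \eqref{eq:sandwich}. In case c), almost surely no observation equals $q$, which gives the strict inequalities.
\end{proof}

\begin{corollary}
\begin{enumerate}[a)]
\item Let $(T^x)$ be a measurable ergodic action of $\Z^d$ or $\R^d$ preserving a probability measure, and let $f$ be real and integrable. For almost every $\omega$ with $f(\omega)\ne Ef$, the average of $f(T^x\omega)$ over $|x|\le r$ is greater than $Ef$ for some arbitrarily large $r$, and less than $Ef$ for some arbitrarily large $r$.
\item Let $\Pi$ be a point process of intensity $\lambda\in(0,\infty)$ that is invariant in law and ergodic under the translations of $\R^d$. Almost surely, $\Pi(B_r)-\lambda\,\mathrm{vol}(B_r)$ takes both strict signs at arbitrarily large radii.
\end{enumerate}
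\end{corollary}

\begin{proof}
In a), let $\xi$ have density $f(T^x\omega)-Ef$ with respect to counting measure or Lebesgue measure. In b), let $\xi=\Pi-\lambda\,\mathrm{vol}$. In each case $S(r)=o(r^d)$ by the corresponding ergodic theorem (\cite{wiener}, \cite[Section 12.2]{dvj}). It remains to exclude $S\equiv0$. In a), the averages tend to $f(\omega)$ as $r\downarrow0$ for almost every $\omega$; for $\R^d$ this follows from Lebesgue's differentiation theorem and Fubini's theorem. In b), $\Pi(B_r)$ is always an integer and $\lambda\,\mathrm{vol}(B_r)$ is not.
\end{proof}

The rest of the paper proves Theorem \ref{thm:sign}. We reduce it to a statement about harmonic functions on the half-space $\mathbb H=\R^d\times(0,\infty)$, on which $\Z^d$ acts by horizontal translations.

\begin{definition}
A smooth function $U$ on $(0,\infty)$ \emph{decays regularly} if $U(t)\to0$ as $t\to\infty$, $U(t)\ne0$ for all large $t$, and
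\[
\limsup_{t\to\infty}\frac{t|U'(t)|}{|U(t)|}<\infty .
\]
\end{definition}

\begin{theorem}[No regular decay]\label{thm:harmonic}
Let $u$ be a stationary random harmonic function on $\mathbb H$ that is almost surely bounded on the cone
\[
\Gamma=\{(x,t):t\ge1,\ \|x\|\le36t\}.
\]
Then the probability that $u(0,\cdot)$ decays regularly is zero.
\end{theorem}

The bound on $\Gamma$ may be random. The link with ball sums is the following deterministic lemma.

\begin{lemma}\label{lem:abel}
Let $S$ be right-continuous and locally bounded on $[0,\infty)$, with $S(r)=o(r^d)$. Put $s=(d+3)/2$ and
\[
U(t)=t\int_0^\infty\frac{S(r)\,r\,dr}{(t^2+r^2)^s}.
\]
Then $U$ decays regularly in each of the following cases.
\begin{enumerate}[(i)]
\item $S$ is not identically zero, and $S(r)\ge0$ for all large $r$.
\item $\int_0^\infty|S|\,r\,dr=\infty$, and for some $\epsilon>0$ we have $\int_0^RS\,r\,dr\ge\epsilon\int_0^R|S|\,r\,dr$ for all large $R$.
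\end{enumerate}
\end{lemma}

\begin{proof}
We have $U(t)=\int_0^\infty t^{-d}S(t\rho)\rho(1+\rho^2)^{-s}d\rho\to0$ by dominated convergence. Put $\psi_0(x)=(1+x)^{-s}$. For $n\ge1$, Taylor's formula shows that $\psi_0(x)$ minus its Taylor polynomial of degree $n-1$ at $0$ equals $(-x)^n\psi_n(x)$, where
\[
\psi_n(x)=c_n\int_0^1(1-\theta)^{n-1}(1+\theta x)^{-s-n}d\theta,\qquad c_n>0 .
\]
For every $n\ge0$, the function $\psi_n$ is positive and decreasing on $[0,\infty)$, and $x|\psi_n'(x)|\le(s+n)\psi_n(x)$. Define
\[
I_n(t)=\int_0^\infty S(r)\,r^{2n+1}\psi_n(r^2/t^2)\,dr,
\]
and define $I_n^*$ in the same way with $|S|$ in place of $S$. Then $U(t)=t^{-d-2}I_0(t)$. Whenever $I_n^*$ is finite, differentiation under the integral gives
\begin{equation}\label{eq:In}
t|I_n'(t)|\le2(s+n)I_n^*(t).
\end{equation}

\emph{Case (i).} Let $S\ge0$ on $[R,\infty)$. The moments $\mu_j=\int_0^\infty S(r)r^{2j+1}dr$ exist in $(-\infty,\infty]$, and they do not all vanish. Indeed, if $S(r_1)>0$ for some $r_1>R$, then $\mu_j\ge c\,r_1^{2j+1}-CR^{2j+1}>0$ for large $j$. Otherwise $S$ vanishes beyond $R$. Polynomials in $r^2$ are dense in $C[0,R]$, so vanishing moments would give $S=0$ almost everywhere, and hence everywhere by right-continuity.

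Let $n$ be the least index with $\mu_n\ne0$. The earlier moments converge absolutely and vanish. Subtracting the Taylor polynomial therefore shows that $I_n^*$ is finite and that
\[
U(t)=(-1)^nt^{-d-2-2n}I_n(t).
\]
By monotone convergence, applied to the positive and negative parts of $S$, we have $I_n(t)\to\mu_n$. So $|I_n(t)|$ is bounded away from zero for large $t$. The negative part of $S$ is bounded and has bounded support, so $I_n^*\le I_n+C$. The claim now follows from \eqref{eq:In}.

\emph{Case (ii).} For some $C$ we have $\int_0^RS\,r\,dr\ge\epsilon\int_0^R|S|\,r\,dr-C$ for all $R\ge0$. The function $r\mapsto\psi_0(r^2/t^2)$ decreases from $1$ to $0$, so it is an average of indicators of intervals $[0,R]$. Hence $I_0\ge\epsilon I_0^*-C$. Since $I_0^*(t)\to\infty$, we get $I_0\ge\epsilon I_0^*/2>0$ for large $t$, and \eqref{eq:In} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}, given Theorem \ref{thm:harmonic}]
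By Theorem \ref{thm:ergodic}, $\xi_\pm(B_r)\le M(1+r^d)$ for all $r$, with a finite random $M$. Therefore the Poisson integral
\[
u(x,t)=\int_{\R^d}\frac{t\,\xi(dz)}{(t^2+|x-z|^2)^{(d+1)/2}}
\]
converges absolutely and locally uniformly, and defines a stationary harmonic function on $\mathbb H$. We have
\[
(t^2+|z|^2)^{-(d+1)/2}=(d+1)\int_{|z|}^\infty r(t^2+r^2)^{-s}dr,
\]
so $u(0,t)=(d+1)U(t)$ by Fubini's theorem. On $\Gamma$ we have $t^2+|x-z|^2\ge c(t^2+|z|^2)$. The same identity, applied to $\xi_++\xi_-$, then gives $|u|\le CM$ on $\Gamma$.

If a) fails, then $S$ or $-S$ satisfies (i) of Lemma \ref{lem:abel}. If b) fails, then the continuous function $R\mapsto\int_0^RS\,r\,dr$ eventually has one sign, and $S$ or $-S$ satisfies (ii). In either case $u(0,\cdot)$ decays regularly, which has probability zero.
\end{proof}

For Theorem \ref{thm:harmonic} we need one more lemma. It bounds a harmonic function on a cube in terms of its values above a fixed fraction of the lattice sites.

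\begin{lemma}\label{lem:small}
For $0<\delta\le1$ there are $A,C\ge1$ and $\gamma\in(0,1)$, depending only on $d$ and $\delta$, with the following property. Let $0<m\le M$ and $r\ge C(1+\log(M/m))$. Let $W\subset\Z^d\cap[-r,r]^d$ have at least $\delta r^d$ points. Suppose that $h$ is harmonic near $[-Ar,Ar]^{d+1}$, that $|h|\le M$ on this cube, and that $|h|\le m$ on $W\times[-r,r]$. Then
\[
|h|\le Cm(M/m)^\gamma\quad\text{on }[-r,r]^{d+1}.
\]
\end{lemma}

\begin{proof}
We first find $\Lambda=\Lambda(d,\delta)\ge2$ such that, for $n\ge1$ and $r\ge\Lambda n$, every polynomial $\phi$ of degree at most $n$ on $\R^d$ satisfies
\begin{equation}\label{eq:remez}
\max_{[-r,r]^d}|\phi|\le\Lambda^n\max_W|\phi|.
\end{equation}
For $d=1$, take $\Lambda=16e/\delta$ and $j=\lfloor\delta r/(2n)\rfloor\ge\delta r/(4n)$. Choosing every $j$th point of $W$ gives $n+1$ nodes with consecutive spacings at least $j$. On $[-r,r]$, the absolute values of their Lagrange basis polynomials sum to at most
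\[
\sum_{i=0}^n\frac{(2r)^n}{j^n\,i!\,(n-i)!}=\frac{(4r/j)^n}{n!}\le\Lambda^n .
\]
For $d>1$, put $\delta'=3^{-d}\delta$ and slice $W$ by the last coordinate. At least $\delta'r$ slices contain $\delta'r^{d-1}$ points or more, since otherwise $\#W<\delta'(3+3^{d-1})r^d\le\delta r^d$. Apply the case $d-1$ on each of these slices, and then the case $d=1$ in the last coordinate. This proves \eqref{eq:remez} with $\Lambda(d,\delta)=\Lambda(d-1,\delta')\Lambda(1,\delta')$.

By Theorem \ref{thm:pde}a), on $[-r,r]^{d+1}$ the function $h$ differs from its Taylor polynomial of degree $n$ at the origin by at most $(C_d/(A-1))^{n+1}M$. Fix $A$ so that this is at most $(2\Lambda)^{-n}M$ for all $n$. Take
\[
n=1+\Bigl\lfloor\frac{\log(M/m)}{\log2\Lambda}\Bigr\rfloor,\qquad C=3\Lambda,\qquad\gamma=\frac{\log\Lambda}{\log2\Lambda}.
\]
Then $r\ge\Lambda n$, and the Taylor error is at most $m$. Applying \eqref{eq:remez} to the Taylor polynomial at each fixed height gives
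\[
|h|\le2\Lambda^nm+m\le3\Lambda m(M/m)^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harmonic}]
Suppose that the probability is positive.

\medskip\noindent\emph{Step 1: Two stationary sets of sites.}
After replacing $u$ by $-u$ if necessary, we can fix $t_0,\kappa\ge1$ such that the following stationary set contains $0$ with positive probability. Let $G$ be the set of $z\in\Z^d$ such that $u(z,t)\to0$ as $t\to\infty$ and
\[
u(z,t)>0,\qquad t|\partial_tu(z,t)|\le\kappa\,u(z,t)\qquad(t\ge t_0).
\]
By Theorem \ref{thm:ergodic}, $G$ has asymptotic density $P(0\in G\mid\mathcal I)$, which is almost surely positive on $\{0\in G\}$.

Let $G_0$ be the set of $z\in G$ such that $|u|\le1/2$ on $(z,0)+\Gamma$ and
\[
\#\{z'\in G:\|z'-z\|\le r\}\ge\delta r^d\qquad(r\ge1).
\]
Multiplying $u$ by a small positive constant does not change $G$. After doing so and choosing $\delta\in(0,1]$ small, we have $P(0\in G_0)>0$. From now on we condition on the invariant event $\{G_0\ne\emptyset\}$. This preserves stationarity.

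Put $D(x)=\min_{z\in G_0}\|x-z\|$. Let $\zeta$ be uniform on $[0,1)^d$ and independent of $u$. By stationarity, $D(\zeta+w)$ has the same law as $D(\zeta)$ for every $w\in\R^d$. Let $y$ be the lexicographically first point of $G_0$ with $\|y-\zeta\|=D(\zeta)$.

Let $L$ be a large parameter, and put
\[
a=e^{-L},\qquad v=u+a,\qquad\eta=(\log L)^{-2},\qquad\tau(x)=\max\{L^2,\ 50\sqrt d\,D(x)\}.
\]
Below, the positive constants $c,C,C_1,C_2$ depend only on $d,\delta,\kappa$. We assume that $L$ exceeds a threshold depending only on these and on $t_0$. By the definition of $G$,
\begin{equation}\label{eq:vertical}
v(z,t)\ge a,\qquad t|\partial_t\log v(z,t)|\le\kappa\qquad(z\in G,\ t\ge t_0).
\end{equation}
Our aim is the inequality
\begin{equation}\label{eq:goal}
E\log\Bigl(1+\frac{u(y,\tau(\zeta))}{a}\Bigr)\le C(\log L)^{2d+1}.
\end{equation}
This gives a contradiction. Indeed, $y$ and $D(\zeta)$ do not depend on $L$. So almost surely, for all large $L$, we have $\tau(\zeta)=L^2$ and
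\[
1/2\ge u(y,L^2)\ge u(y,t_0)(t_0/L^2)^\kappa .
\]
Thus the nonnegative integrand in \eqref{eq:goal}, divided by $L$, tends to $1$ almost surely as $L\to\infty$. By Fatou's lemma, \eqref{eq:goal} is false for large $L$.

\medskip\noindent\emph{Step 2: Few scales contain a large hole.}
Call an integer $k$ \emph{admissible} if $2^k\ge\tau(\zeta)$. Call an admissible $k$ \emph{good} if
\[
D(x)\le\eta2^k\quad\text{whenever }\|x-y\|\le6\cdot2^k,
\]
and \emph{bad} otherwise. Let $N$ be the number of bad $k$.

Suppose that $k$ is bad, and take a point violating the condition. On the cube of side $\eta2^k$ centred at this point, we have $\eta2^{k-1}<D(x)\le7\cdot2^k$ and $\|x-\zeta\|\le8\cdot2^k$. Therefore
\[
1\{k\text{ is bad}\}\le(\eta2^k)^{-d}\int_{\|w\|\le8\cdot2^k}1\{\eta2^{k-1}<D(\zeta+w)\le7\cdot2^k\}\,dw .
\]
The right side has expectation $(16/\eta)^dP(\eta2^{k-1}<D(\zeta)\le7\cdot2^k)$. A given value of $D(\zeta)$ satisfies these inequalities for at most $1+\log_2(14/\eta)$ integers $k$. Summing over $k$, we get
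\begin{equation}\label{eq:N}
EN\le C\eta^{-d}\log(1/\eta)\le C(\log L)^{2d+1}.
\end{equation}

\medskip\noindent\emph{Step 3: At a good scale, the values above $G$ control $v$.}
For admissible $k$ and $3\le\sigma\le6$, define
\[
Q_k(\sigma)=\{(x,t):\|x-y\|\le\sigma2^k,\ \ 2^k/\sigma\le t\le\sigma2^k\}.
\]
The box $Q_k(6)$ lies above height $t_0$ and inside $(y,0)+\Gamma$, so $|v|\le1$ on it. Put
\[
m_k=\max\{v(z,2^k):z\in G,\ \|z-y\|\le3\cdot2^k\},\qquad H_k=\frac{m_k}{v(y,2^k)} .
\]
Then $m_k\ge a$ and $1\le H_k\le1/a$. Let $K=12^\kappa$. By \eqref{eq:vertical},
\begin{equation}\label{eq:onG}
0<v(z,t)\le Km_{k+1}\qquad\text{for }(z,t)\in Q_k(6)\text{ with }z\in G .
\end{equation}
Also $v(y,2^{k+1})\le Kv(y,2^k)$. Hence, for every admissible $k$,
\begin{equation}\label{eq:crude}
m_{k+1}\le KH_{k+1}\,v(y,2^k),\qquad H_k\le K^2H_{k+1}.
\end{equation}

We claim that for good $k$,
\begin{equation}\label{eq:control}
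|v|\le Cm_{k+1}\quad\text{on }Q_k(5).
\end{equation}
Take $A$ and $\gamma$ from Lemma \ref{lem:small}, and put
\[
r=\eta2^k,\quad\epsilon=36(A+1)\eta,\quad m=Km_{k+1},\quad M(\sigma)=\max\Bigl\{m,\ \max_{Q_k(\sigma)}|v|\Bigr\}.
\]
Let $5\le\sigma\le6-\epsilon$ and $(x,t)\in Q_k(\sigma)$. Since $k$ is good, there is $z\in G_0$ with $\|z-x\|\le r$. The cube with centre $(z,t)$ and half-side $Ar$ lies in $Q_k(\sigma+\epsilon)$. For its lower face this uses $1/\sigma-1/(\sigma+\epsilon)\ge\epsilon/36$.

At least $\delta r^d$ points $z'\in G$ satisfy $\|z'-z\|\le r$, and within the cube $|v|\le m$ above them, by \eqref{eq:onG}. Moreover $\log(M(6)/m)\le L$, while $r\ge L^2/(\log L)^2$. So Lemma \ref{lem:small} applies and bounds $|v(x,t)|$. Taking the maximum over $(x,t)$, we obtain
\[
\log\frac{M(\sigma)}m\le C+\gamma\log\frac{M(\sigma+\epsilon)}m .
\]
Starting from $\sigma=5$, we can iterate this $\lfloor1/\epsilon\rfloor\ge c(\log L)^2$ times. The result is
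\[
\log\frac{M(5)}m\le\frac C{1-\gamma}+\gamma^{c(\log L)^2}L .
\]
The last term is at most $1$ for large $L$, which proves \eqref{eq:control}.

\medskip\noindent\emph{Step 4: $v$ is positive on all but $CN$ admissible scales.}
Let $k$ be good. Each point of $Q_k(4)$ is joined to a point above $G_0$, where $v>0$, by a horizontal segment of length at most $\sqrt d\,\eta2^k$. This segment stays at distance at least $2^k/20$ from the complement of $Q_k(5)$. By \eqref{eq:control} and Theorem \ref{thm:pde}a), $|\nabla v|\le C2^{-k}m_{k+1}$ along it. Hence $v+C\eta m_{k+1}>0$ on $Q_k(4)$.

Apply Harnack's inequality to this function and use \eqref{eq:crude}. For some $C_1\ge1$ we get
\begin{equation}\label{eq:harnack}
\frac1{C_1}-C_1\eta H_{k+1}\le\frac{v}{v(y,2^k)}\le C_1+C_1\eta H_{k+1}\quad\text{on }Q_k(3).
\end{equation}
For large $L$, the upper bound gives
\[
H_k\le C_1+H_{k+1}/4\le\max\{2C_1,\ H_{k+1}/2\}.
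\]
The lower bound gives $v>0$ on $Q_k(3)$ whenever $H_{k+1}\le2C_1$.

For admissible $k$, let $h_k$ be the least integer $h\ge0$ with $H_k\le2C_12^h$. By the last display and \eqref{eq:crude},
\[
h_k\le\max\{h_{k+1}-1,\,0\}\quad(k\text{ good}),\qquad h_k\le h_{k+1}+C_2\quad(k\text{ bad}).
\]
The sequence $h_k$ is bounded, and $N<\infty$ almost surely. Iterating the first inequality therefore shows that $h_k=0$ for all large $k$. So the sum of $h_k-h_{k+1}$ over all admissible $k$ telescopes to a nonnegative number. A bad $k$ contributes at most $C_2$. A good $k$ contributes at most $-1$ if $h_{k+1}>0$, and contributes $0$ otherwise. Hence at most $C_2N$ good $k$ have $h_{k+1}>0$. We conclude that
\begin{equation}\label{eq:positive}
v>0\text{ on }Q_k(3)\text{ for all but at most }(1+C_2)N\text{ admissible }k .
\end{equation}

\medskip\noindent\emph{Step 5: A stationary cutoff.}
Let $\mathcal R$ be the set of $(x,t)\in\mathbb H$ such that $t\ge2\tau(x)$ and $v>0$ on the open Euclidean ball with centre $(x,t)$ and radius $t/2$. This set is closed. It does not depend on $\zeta$, and it is translated along with $u$. Put
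\[
\ell=\int_{\tau(\zeta)}^\infty1\{(\zeta,t)\notin\mathcal R\}\,\frac{dt}t .
\]
If $t\ge2\tau(\zeta)$ and $2^k\le t<2^{k+1}$, then $k$ is admissible, and the ball of radius $t/2$ about $(\zeta,t)$ lies in $Q_k(3)$. By \eqref{eq:positive} and \eqref{eq:N},
\begin{equation}\label{eq:ell}
E\ell\le C(1+EN)\le C(\log L)^{2d+1}.
\end{equation}

With $\rho=1/(200\sqrt d)$ and Euclidean distance, define
\[
\chi(x,t)=\max\Bigl\{0,\ 1-\frac{\mathrm{dist}((x,t),\mathcal R)}{\rho t}\Bigr\}.
\]
This function is locally Lipschitz, with local Lipschitz constant at most $C/t$. On $\mathcal R$ it takes its maximum value $1$, so its partial derivatives vanish there whenever they exist.

Let $(x,t)$ be in the support of $\chi$, and choose $(x',t')\in\mathcal R$ within distance $\rho t$ of it. Then
\[
\tau(x)\le\tau(x')+50\sqrt d\,\rho t\le t'/2+t/4<t .
\]
If $z\in G_0$ and $\|z-x\|=D(x)$, it follows that $|z-x|<t/50$. So both $(x,t)$ and $(z,t)$ lie within $t'/4$ of $(x',t')$, while $v>0$ within $t'/2$ of that point. By Theorem \ref{thm:pde}, on the support of $\chi$ we therefore have
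\begin{equation}\label{eq:support}
t>\tau(x),\quad v>0,\quad|\nabla\log v|\le C/t,\quad|\log v(x,t)-\log v(z,t)|\le C .
\end{equation}

\medskip\noindent\emph{Step 6: Green's formula.}
Let $V=\chi\nabla\log v$, with $V=0$ off the support of $\chi$. This vector field is stationary and locally Lipschitz, and $|V|\le C/t$. Where $v>0$ we have $\Delta\log v=-|\nabla\log v|^2\le0$. Hence, almost everywhere,
\[
\mathrm{div}\,V\le Ct^{-2}\,1\{t>\tau(x),\ (x,t)\notin\mathcal R\}.
\]
Let $J(t)$ be the expectation of the vertical component of $V(\zeta,t)$. Put
\[
b(t)=P\bigl(t>\tau(\zeta),\ (\zeta,t)\notin\mathcal R\bigr).
\]
Apply the divergence theorem on $[0,1]^d\times[t,T]$ and take expectations. The fluxes through opposite side faces cancel, by stationarity. This leaves
\[
J(T)-J(t)\le C\int_t^Tb(\theta)\,\theta^{-2}d\theta .
\]
Since $|J(T)|\le C/T$, we get $J(t)\ge-C\int_t^\infty b(\theta)\theta^{-2}d\theta$. Integrating in $t$ gives, for every $T$,
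\begin{equation}\label{eq:lower}
\int_0^TJ(t)\,dt\ge-C\int_0^\infty b(\theta)\,\frac{d\theta}\theta=-C\,E\ell .
\end{equation}

We now bound the same integral from above, one realization at a time. Write $\tau=\tau(\zeta)$ and $\chi=\chi(\zeta,t)$. Near the support of this function of $t$, put $g(t)=\log v(\zeta,t)-\log v(y,t)$. By \eqref{eq:support}, $\chi=0$ for $t\le\tau$, and $|g|\le C$ on the support. For $T>\tau$, integration by parts gives
\[
\int_\tau^T\chi\,g'\,dt\le C+C\int_\tau^T|\partial_t\chi|\,dt\le C(1+\ell).
\]
Since $\chi=1$ on $\mathcal R$, \eqref{eq:vertical} gives
\[
\int_\tau^T\chi\,\partial_t\log v(y,t)\,dt\le\log v(y,T)-\log v(y,\tau)+\kappa\ell .
\]
The two integrands add up to the vertical component of $V(\zeta,t)$. If $T\le\tau$, this component vanishes on $(0,T]$. Taking expectations, we obtain
\begin{equation}\label{eq:upper}
\int_0^TJ(t)\,dt\le E\bigl[\log v(y,\max\{T,\tau\})-\log v(y,\tau)\bigr]+C(1+E\ell).
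\end{equation}

For $t\ge t_0$ we have $a\le v(y,t)\le1$, and $v(y,t)\to a$ as $t\to\infty$. Combine \eqref{eq:lower} with \eqref{eq:upper} and let $T\to\infty$. By bounded convergence,
\[
E\log\frac{v(y,\tau)}a\le C(1+E\ell).
\]
Together with \eqref{eq:ell}, this is \eqref{eq:goal}, and Step 1 gives the contradiction.
\end{proof}

\noindent{\bf Remark.} The roundness of the window is used only once, to write the Poisson kernel as a mixture of indicators of balls. The checkerboard shows that some condition on the window is necessary. We have not determined which other convex windows satisfy Theorem \ref{thm:quantile}, nor whether integer radii suffice when $d\ge2$.

\end{document}
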